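# Vox Veritatis: Pruning an Arbitrary Crowd Without the Answer Key

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels gathered from the public come from a great many teachers, each of whom contributes only a few. Dekel and Shamir showed that such a crowd can be pruned by comparing each teacher with a classifier trained on all the labels. Their main theorem bounds how often the surviving teachers disagree with the crowd's own classifier, a quantity that can fall while the true error rises. We prove a bound of the same form for the true error, with arbitrary teachers and no smoothness assumption. If the truth lies in a class of VC dimension $d$, then $m$ crowd labels and $g$ gold labels suffice to match pruning with the complete answer key, up to $O(1/g+\sqrt{d/m})$. Thus the gold set need not grow with $d$, and no teacher needs to have seen it. Both terms are optimal when $g\ll d\le m$. Without gold labels, our method recovers the original bound and sharpens it in finite dimension.

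## 1 Introduction

Many training sets are labeled by people about whom the learner knows nothing. A volunteer or a paid worker answers a few questions and leaves, and often nobody else sees those questions. Some of these teachers are careful and some are careless. Others share a misconception and make the same mistakes in the same places.

Dekel and Shamir [DS09] proposed a way to clean such data. They fit a *reference* classifier to all the labels and discard the teachers who contradict it too often. Their main theorem gives a formula for the quality of the remaining crowd, valid even with a constant number of labels per teacher. However, quality there means agreement with the classifier that the crowd itself induces. This is a faithful proxy when mistakes do not depend on the instance and that classifier beats chance. In other cases, pruning may remove only good teachers.

The ideal reference is the truth, which we call the *answer key*. A small gold set of correctly labeled examples looks like a poor substitute. It is too small to learn from, and we cannot test teachers on instances they never labeled. Nor can we count on learning the truth from the crowd, which may contain no reliable teacher at all.

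We show that a small gold set is nevertheless enough, because a reference does not have to be accurate. It only has to give the teachers about the same grades as the truth would. Pairs of labels from the same teacher reveal which classifiers grade alike. We represent this information by embedding the instances in a Euclidean unit ball. Locating the truth then amounts to estimating the mean of a bounded vector, which takes a dimension-free number of gold labels. Finally, we choose among the plausible references in a way that squares the remaining error. The outcome is the formula of [DS09] with true error-rates in place of the proxy, and with an optimal remainder.

Related work is reviewed next, and Sec. 2 fixes the model. Sec. 3 presents the procedure and its guarantees. The longer proofs are in Sec. 4, and Sec. 5 lists limitations and open questions.

### 1.1 Related Work

The closest result is Thm. 3 of [DS09], restated in Sec. 2. That paper also suggests a small held-out gold set, but only for choosing the threshold. The later guarantees on true quality that we know of all restrict the teachers. The analysis of singly-labeled data in [KLA18] assumes instance-independent confusion matrices and a logarithmic number of labels per teacher. Robust learning from batches [JO20, KFAL20] assumes that most sources are clean.

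The idea that a constant amount of trusted data can steer a large untrusted dataset appears in [SVC16, CSV17]. In [SVC16], a fraction of the raters must be reliable, and the load per rater grows with the desired accuracy. In [ABHM17, ZS21], a fraction must be perfect or have bounded noise, and instances are labeled repeatedly. These works aim to recover the truth, which is impossible for the crowds we allow. We know of no earlier bound that matches answer-key pruning for arbitrary teachers at constant load with a dimension-free gold set.

Several ingredients are borrowed. Our estimate of a pruning rule's value rests on Robbins' Poisson identity [Rob56], which [CLS⁺25] use to tune selection rules. Selection regret that is quadratic in an estimation error appears in [CH22], for a Bayes-optimal benchmark. Products of labels from one source are used to estimate second moments in [KSS⁺20]. Dimension-free concentration of mean embeddings underlies [GBR⁺12]. Replacing the truth by a predictor that certain tests cannot tell apart from it is the theme of [DKR⁺21].

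## 2 Setting and Notation

We use the model of [DS09]. Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$. All instances are drawn from its marginal on $\mathcal X$. A *classifier* is a function $u:\mathcal X\to[-1,1]$, which labels $x$ with a fresh random sign of mean $u(x)$. The truth is the classifier $y(x)=\mathbb E_{\mathcal D}[Y\mid x]$. The teachers are arbitrary fixed classifiers $h_1,\dots,h_k$.

The sample $S$ consists of $m$ independent triples $(t,x,z)$. The teacher $t$ is uniform and independent of $x$, and $z$ is the label that $h_t$ gives to $x$. We list the examples of teacher $t$ in order of arrival as $(x_{t,j},z_{t,j})$, $j\le N_t$. The load $\rho=m/k$ lies in a fixed interval $[\rho_0,\rho_1]\subset(0,\infty)$. The letters $c,C$ denote positive constants that depend only on this interval. For convenience, $m$ is even. The *gold set* consists of $g$ further independent draws from $\mathcal D$.

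Equip $\mathbb R^k$ with the inner product $\langle a,b\rangle_k=\frac1k\sum_t a_tb_t$, and define

$$e_t(u)=\frac{1-\mathbb E[h_t(x)u(x)]}{2},\qquad D(u,v)=\|e(u)-e(v)\|_k,\qquad \bar e_K(u)=\frac1{|K|}\sum_{t\in K}e_t(u),$$

with $\bar e_\emptyset=1$. Thus $e_t(y)$ is the true error-rate of teacher $t$, and $\bar e_K(y)$ is that of a set $K$ of teachers. The distance $D(u,v)$ measures how differently $u$ and $v$ grade the crowd. It is at most $\frac12\mathbb E|u-v|$, and can be far smaller.

Fix a threshold $T\in(0,1)$. To *prune with reference $u$*, we label the sample instances using $u$, and keep teacher $t$ if it disagrees with at most $TN_t$ of these labels. Let

$$\pi(q)=\Pr(X_N^q\le NT),$$

where $N\sim\mathrm{Poi}(\rho)$ and, given $N$, the variable $X_N^q$ is binomial with parameters $(N,q)$. Given $N=n$, this probability is a nonincreasing, $[0,1]$-valued, multi-affine function of the $n$ success probabilities. It equals $1$ for $n=0$ and $1-q$ for $n=1$. Hence

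$$e^{-\rho}\le\pi\le1,\qquad \rho e^{-\rho}\le-\pi'\le\rho,\qquad|\pi''|\le2\rho^2.\tag{1}$$

Define

$$Q(u)=\frac1k\sum_t\pi(e_t(u)),\qquad A(u,v)=\frac1k\sum_t\pi(e_t(u))\,e_t(v),\qquad\Psi(u,v)=\frac{A(u,v)}{Q(u)}.$$

Up to sampling noise, pruning with $u$ keeps a fraction $Q(u)$ of the teachers, and their error-rate as judged by $v$ is $\Psi(u,v)$. In particular, **$\Psi(y,y)$ is the true error after pruning with the answer key.** With $\omega_t(u)=\pi(e_t(u))/Q(u)$, we have $\Psi(u,v)=\langle\omega(u),e(v)\rangle_k$, and Eq. (1) gives

$$|Q(u)-Q(u')|\le\rho D(u,u'),\qquad\|\omega(u)-\omega(u')\|_k\le2\rho e^{2\rho}D(u,u').\tag{2}$$

References come from a class $\mathcal H$ of classifiers. Let $\mathrm{Rad}(n)=\mathbb E\sup_{u\in\mathcal H}\sum_{i\le n}\sigma_iu(x_i)$, where the $\sigma_i$ are independent uniform signs. For a confidence parameter $\delta\in(0,1)$, put

$$\kappa=\sup_{n\ge1}\frac{\mathrm{Rad}(n)}{\sqrt{mn}+n},\qquad\ell=\log\frac8\delta,\qquad r=\kappa+\sqrt{\frac\ell m}.$$

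For a binary class of VC dimension $d$, the Rademacher sum on any $n$ points has expected supremum at most $C\sqrt{dn}$ [Ver18], so $\kappa\le C\sqrt{d/m}$. In the kernel setting, we write $f_w(x)=\langle w,\phi(x)\rangle$ with $\|\phi(x)\|\le R$. The functions $f_w$ with $\|w\|\le B$, clipped to $[-1,1]$, have $\kappa\le BR/\sqrt m$. We ignore questions of measurability. A minimum that is not attained may be approximated within $1/m$.

We can now restate the theorem to be improved. Let $w'$ minimize $\lambda\|w\|^2$ plus the average of a convex $L$-Lipschitz loss on $S$. Let $w^\star$ be the population minimizer, and let $u^\star=\operatorname{sign}f_{w^\star}$. Assume that $f_{w^\star}(x)$ has a Lipschitz distribution function near $0$. Thm. 3 of [DS09] says that, with probability at least $1-\delta$, pruning with $\operatorname{sign}f_{w'}$ leaves a set $K$ with

$$\bar e_K(u^\star)\le\Psi(u^\star,u^\star)+O\big(\sqrt{\ell/m}\big),\tag{3}$$

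where the hidden constant depends on $L,R,\lambda$ and the smoothness. Our goal is to replace $u^\star$ by $y$ throughout Eq. (3).

## 3 Results

### 3.1 The Proxy Can Mislead

The following example, in the spirit of [LS10], shows that the reference itself must change. The instances are $(1,0)$ and $(-0.6,0.8)$, with probabilities $0.9$ and $0.1$. Both are positive, so the truth is a halfspace. Three quarters of the teachers are perfect, and the others always mislabel the second instance.

With the hinge loss and $\lambda=1$, we get $w'=\frac1{2m}\sum_iz_ix_i$ and $w^\star=(0.435,0.02)$. This classifier sides with the flawed teachers, so for large $m$ only perfect teachers are pruned. The proxy improves, but the true error rises from $0.1/4$ to $0.1/(1+3\pi(0.1))$ in the limit. This happens although the smoothness assumption holds and the majority is right on every instance.

### 3.2 Choosing a Reference

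Suppose we have a set $\mathcal V$ of references, all within distance $\Delta$ of the target. By Eq. (2), using any one of them costs $O(\Delta)$. A careful choice costs only $O(\Delta^2)$.

Let $p_{t,n}(u)$ be the probability, over the labels drawn by $u$, of at most $Tn$ disagreements on the first $n$ examples of teacher $t$. Write $p_t=p_{t,N_t}$. For a binary $u$, these are indicators. Define

$$\hat Q(u)=\frac1k\sum_tp_t(u),\qquad\hat A(u,v)=\frac1m\sum_{t:N_t\ge1}N_t\,p_{t,N_t-1}(u)\,\frac{1-z_{t,N_t}v(x_{t,N_t})}2,$$

and $\hat\Psi=\hat A/\max\{\hat Q,e^{-\rho}\}$. In $\hat A$, each teacher's last label is withheld from the pruning rule and graded by $v$.

The *selection rule* takes any $v\in\mathcal V$, finds a minimizer $\hat u$ of $\hat\Psi(\cdot,v)$ over $\mathcal V$, and prunes with $\hat u$. If $\mathcal V$ is empty, it keeps everyone.

**Theorem 1** *Fix a class $\mathcal H$ and a classifier $y_0$. Let $\mathcal V$ depend on the data in any way, and put $\Delta=\sup_{u\in\mathcal V}D(u,y_0)$. Let $K$ be the output of the selection rule. With probability at least $1-\delta$, if $\mathcal V\subseteq\mathcal H$, then every $u_0\in\mathcal V$ satisfies*

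$$\bar e_K(y_0)\le\Psi(u_0,y_0)+C(\Delta^2+r),\qquad\Big|\frac{|K|}k-Q(u_0)\Big|\le C(\Delta+r).$$

### 3.3 Pruning Can Match the Answer Key

It remains to construct $\mathcal V$. The procedure receives $\delta$ and a bound $\eta\ge0$ on how well $\mathcal H$ approximates the truth.

**Step 1: hide the gold instances.** Take $g$ disjoint blocks of $\lfloor m/(2g)\rfloor$ instances from the second half of $S$, dropping their labels and teachers. Insert the $j$-th gold instance at a uniformly random place in block $j$. Concatenate the blocks into a *pool* $x'_1,\dots,x'_n$, and note that $n\ge\max\{m/2,g\}$. Let $I_j$ be the position of the $j$-th gold instance and $Y_j$ its label.

**Step 2: embed the pool.** Let $q_2=\Pr(\mathrm{Poi}(\rho/2)\ge2)$ and

$$\hat\Gamma(u,v)=\frac1{kq_2}\sum_tz_{t,1}z_{t,2}\,u(x_{t,1})\,v(x_{t,2}),$$

where the sum is over teachers with at least two examples in the first half of $S$. Choose $\xi_1,\dots,\xi_n$ in the Euclidean unit ball of $\mathbb R^n$ to minimize

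$$\sup_{u,v\in\mathcal H}\big|\langle\xi(u),\xi(v)\rangle-\hat\Gamma(u,v)\big|,\qquad\text{where }\ \xi(u)=\frac1n\sum_{i=1}^nu(x'_i)\,\xi_i.\tag{4}$$

This step, including any tie-breaking, uses only the pool and the first half of $S$.

**Step 3: locate the truth.** Apply the selection rule to

$$\mathcal V=\Big\{u\in\mathcal H:\ \|\xi(u)-\hat\xi\|\le\eta+4\sqrt{\ell/g}\Big\},\qquad\text{where }\ \hat\xi=\frac1g\sum_{j=1}^gY_j\,\xi_{I_j}.$$

The next theorem is the main result of the paper.

**Theorem 2** *Let the teachers and $\mathcal D$ be arbitrary, and let $u_0\in\mathcal H$ satisfy $\mathbb E|u_0-y|\le\eta$. Put $\varepsilon=\eta^2+\ell/g+r$. With probability at least $1-\delta$, the procedure keeps a set $K$ with*

$$\bar e_K(y)\le\Psi(u_0,y)+C\varepsilon,\qquad\Big|\frac{|K|}k-Q(u_0)\Big|\le C\sqrt\varepsilon.$$

*In particular, suppose that $y\in\mathcal H$, that $\mathcal H$ has VC dimension $d$, and that $\eta=0$. Let $P$ be the true error-rate of a uniformly random teacher. Then*

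$$\bar e_K(y)\le\frac{\mathbb E_{P,N}[\Pr(X_N^P\le NT)\,P]}{\mathbb E_{P,N}[\Pr(X_N^P\le NT)]}+C\left(\frac\ell g+\sqrt{\frac{d+\ell}m}\right).\tag{5}$$

The leading term is the expression in Thm. 3 of [DS09], now evaluated at the true error-rates. At constant confidence, an excess error of $\alpha$ requires only $O(1/\alpha)$ gold labels, whatever the dimension.

The theorem also covers infinite-dimensional kernels. If the truth is $\operatorname{sign}f_w$ with $\|w\|\le B$ and $|f_w(x)|\ge1$ almost surely, then Eq. (5) holds with $(BR)^2$ in place of $d$, by using the clipped class.

### 3.4 The Remainder Can't Be Reduced

The following lower bounds hold even for procedures that choose their own gold instances.

**Theorem 3** *Let instances be uniform on $\{1,\dots,d\}$ and let $\mathcal H=\{-1,+1\}^d$. Consider any procedure that sees $S$, adaptively queries $y$ at $g\ge1$ points, and outputs a set $K$.*

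*(a) Suppose that $k$ is even, $\delta\le1/100$ and $2\log(1/\delta)\le g\le d/48$. For some crowd and some $y\in\mathcal H$, with probability greater than $\delta$,*

$$\bar e_K(y)\ge\Psi(y,y)+c\log(1/\delta)/g.$$

*(b) For each $\beta>0$ there are $\alpha,c'>0$, depending only on $\beta,\rho_0,\rho_1$, such that the following holds whenever $g\le\alpha d$ and $d\le m$. For some crowd and some $y\in\mathcal H$, with probability at least $1/2$, either $|K|<\beta k$ or*

$$\bar e_K(y)\ge\Psi(y,y)+c'\sqrt{d/m}.$$

So when $\log(1/\delta)\ll g\ll d\le m$, the remainder in Eq. (5) is minimax optimal among procedures that keep a constant fraction of the crowd. No logarithmic factor is lost.

### 3.5 Doing Without Gold

Thm. 1 also improves Eq. (3) on its own terms, with no gold set and no assumption on the truth. Let $a$ satisfy $\Pr(\|w'-w^\star\|>a)\le\delta/2$. By Eq. (4) of [DS09], we may take $a=CRL\lambda^{-1}\sqrt{\ell/m}$ when $\ell\le m$. Let $b=\Pr(|f_{w^\star}(x)|\le2aR)$, and let $d\le\infty$ be the dimension of the feature space.

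**Corollary 4** *Apply the selection rule to $\mathcal V=\{\operatorname{sign}f_w:\|w-w'\|\le a\}$. With probability at least $1-\delta$,*

$$\bar e_K(u^\star)\le\Psi(u^\star,u^\star)+C\Big(\sqrt{\ell/m}+b^2+\min\big\{b,\sqrt{db/m}\big\}\Big),$$

*where the minimum is read as $b$ if $d=\infty$.*

**Proof:** Let $\mathcal H=\{\operatorname{sign}f_w:\|w-w^\star\|\le2a\}$. With probability at least $1-\delta/2$, we have $u^\star\in\mathcal V\subseteq\mathcal H$. Every member of $\mathcal H$ agrees with $u^\star$ outside a fixed set of probability $b$, and only the points in that set contribute to $\mathrm{Rad}(n)$. Hence $\mathrm{Rad}(n)\le bn$, and by Jensen's inequality $\mathrm{Rad}(n)\le C\sqrt{dbn}$. Now apply Thm. 1 with $y_0=u^\star$, $\Delta\le b$ and confidence parameter $\delta/2$. ■

Under the smoothness assumption of [DS09], $b=O(\sqrt{\ell/m})$, and we recover the bound in Eq. (3) in any dimension. For fixed finite $d$ and fixed $\delta$, we gain two things. First, $L,R,\lambda$ and the smoothness now affect only terms of order $m^{-3/4}$ or smaller. Second, the rate $m^{-1/2}$ survives when the distribution function is merely Hölder with exponent $1/2$.

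### 3.6 A Convex Version

For a general class, we do not claim that Steps 2 and 3 are efficient. They can be made convex when the benchmark is a bounded kernel predictor.

**Theorem 5** *Suppose that $u_0=f_{w_0}$ takes values in $[-1,1]$, with $\|w_0\|\le B$, $BR\ge1$ and $\mathbb E|u_0-y|\le\eta$. There is a variant of the procedure that satisfies the first two bounds of Thm. 2 with $r$ replaced by*

$$\tilde r=(BR)^2\log(8m/\delta)\sqrt{\ell/m}.$$

*It solves one semidefinite program and two convex quadratically constrained programs, each of size polynomial in $m+g$.*

### 3.7 Dropping the Assumption on the Truth

If $\mathcal H$ is far from the truth, we can still compete with its best reference. For this we replace the gold set by an *audit set*. It consists of $g$ further triples $(t,x,z)$ drawn as in $S$, each with a label $Y$ drawn independently from $\mathcal D$ given $x$.

**Theorem 6** *Given an audit set of size $g\le m$, there is a procedure with the following guarantee. For arbitrary teachers and arbitrary $\mathcal D$, with probability at least $1-\delta$,*

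$$\bar e_K(y)\le\min\Big\{\frac1k\sum_te_t(y),\ \inf_{u\in\mathcal H}\Psi(u,y)\Big\}+C\big(g^{-1/4}+\sqrt{\ell/g}+\sqrt r\big).$$

Up to the remainder, this procedure never raises the true error. If $u^\star\in\mathcal H$, it also does as well as pruning with the limiting reference of [DS09]. The amount of trusted data is again independent of $\mathcal H$.

## 4 Proofs of Results from Sec. 3

We use symmetrization and the inequalities of Hoeffding, Bernstein and McDiarmid in their standard forms [BLM13]. We also use Maurer's contraction inequality [Mau16]. It states that if real functions $\psi_i$ and vector-valued functions $\chi_i$ satisfy $\psi_i(s)-\psi_i(s')\le\|\chi_i(s)-\chi_i(s')\|_2$ for all $s,s'$, then

$$\mathbb E\sup_s\sum_i\sigma_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,j}\sigma_{ij}\,\chi_i(s)_j.\tag{6}$$

The upper bounds in our theorems are trivial unless $r$ (or $\tilde r$) is below a small constant. We assume that it is, and in particular that $\ell\le m/2$. Replacing $\delta$ by a constant fraction of itself changes $r$ by a constant factor, and we do this silently in union bounds.

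Three lemmas come first. The first is a uniform law for averages over teachers.

**Lemma 7** *For each $t$, let $\psi_t(u,v)$ be a function of teacher $t$'s list and of the $2N_t$ values $u(x_{t,j}),v(x_{t,j})$. Assume that $|\psi_t|\le1+N_t$, and that $\psi_t$ is $(1+N_t)$-Lipschitz in each of these values. Let $\bar\psi_t(u,v)$ be its mean when the length of the list is $\mathrm{Poi}(\rho)$. With probability at least $1-\delta$,*

$$\sup_{u,v\in\mathcal H}\Big|\frac1k\sum_t\big(\psi_t(u,v)-\bar\psi_t(u,v)\big)\Big|\le Cr.$$

**Proof:** Extend $S$ to an infinite i.i.d. sequence, and let $M\sim\mathrm{Poi}(m)$ be independent of it. We first work with the first $M$ examples. The teachers' lists are then independent, with $\mathrm{Poi}(\rho)$ lengths. Let $Z=\sup_{u,v}|\sum_t(\psi_t-\bar\psi_t)|$.

*Expectation.* Symmetrize, and remove the absolute value by centering at a fixed pair $(u,v)$. This gives

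$$\mathbb EZ\le C\sqrt k+4\,\mathbb E\sup_{u,v}\sum_t\sigma_t\psi_t(u,v).$$

Apply Eq. (6) with $\chi_t(u,v)=(1+N_t)\sqrt{2N_t}\,\big(u(x_{t,j}),v(x_{t,j})\big)_{j\le N_t}$. Then group the teachers by list length, and let $k_n$ be the number with $N_t=n$. Given the lengths, the instances are i.i.d., so

$$\mathbb E\sup_{u,v}\sum_t\sigma_t\psi_t\le4\sum_{n\ge1}(1+n)\sqrt n\;\mathbb E\,\mathrm{Rad}(nk_n)\le4\kappa\sum_{n\ge1}(1+n)\sqrt n\Big(\sqrt{mn\,\mathbb Ek_n}+n\,\mathbb Ek_n\Big).$$

Since $\mathbb Ek_n=ke^{-\rho}\rho^n/n!$, the last sum is at most $Ck$. Hence $\mathbb EZ\le Ckr$.

*Concentration.* We use Yurinskii's martingale argument. Reveal the lists one at a time. Comparing list $t$ with an independent copy shows that the $t$-th martingale difference $d_t$ of $Z$ satisfies $|d_t|\le W_t:=2+\rho+N_t$. The variable $W_t$ is independent of the earlier lists. Hence, for $0\le s\le1$,

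$$\mathbb E[e^{sd_t}\mid\text{earlier lists}]\le1+\tfrac12s^2\,\mathbb E[W_t^2e^{W_t}]\le e^{Cs^2}.$$

Markov's inequality with $s=\sqrt{\ell/m}$ gives $Z\le\mathbb EZ+C\sqrt{m\ell}$, except with probability $e^{-\ell}$.

*Returning to $m$ examples.* Except with probability $2e^{-\ell}$, we have $|M-m|\le C\sqrt{m\ell}$. Let $U$ be the set of teachers who own an example lying in just one of the two samples. Given $M$ and $U$, the number of shared examples that these teachers own is binomial with mean at most $\rho|M-m|$. By Bernstein's inequality, it is at most $C\sqrt{m\ell}$, except with probability $e^{-\ell}$. Only the terms with $t\in U$ differ between the two samples. Since $|\psi_t|\le1+N_t$, the two sums differ by at most $C\sqrt{m\ell}\le Ckr$, uniformly in $u$ and $v$. ■

**Lemma 8** *Fix a classifier $y_0$. With probability at least $1-\delta$, for all $u,v\in\mathcal H$, each of*

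$$|\hat\Psi(u,v)-\Psi(u,v)|,\qquad|\hat Q(u)-Q(u)|,\qquad\Big|\frac1k\sum_tp_t(u)e_t(y_0)-A(u,y_0)\Big|$$

*is at most $Cr$. Moreover, let $K$ result from pruning with any data-dependent reference $\hat u$. With probability at least $1-\delta$, if $\hat u\in\mathcal H$, then $\big||K|/k-Q(\hat u)\big|\le Cr$ and $|\bar e_K(y_0)-\Psi(\hat u,y_0)|\le Cr$.*

**Proof:** The function $p_{t,n}(u)$ takes values in $[0,1]$ and is affine in each $u(x_{t,j})\in[-1,1]$. It is therefore $\frac12$-Lipschitz in each of them. So Lemma 7 applies to $\hat Q$, to $\rho\hat A$ and to $\frac1k\sum_tp_t(u)e_t(y_0)$.

Let $\pi_n(q)=\Pr(X_n^q\le nT)$. For a list of fixed length at least $n$, the mean of $p_{t,n}(u)$ is $\pi_n(e_t(u))$. Thus the first and third statistics have Poisson means $Q(u)$ and $A(u,y_0)$. For the second, we use the identity $n\Pr(N=n)=\rho\Pr(N=n-1)$. The term of teacher $t$ has mean

$$\sum_{n\ge1}n\Pr(N=n)\,\pi_{n-1}(e_t(u))\,e_t(v)=\rho\,\pi(e_t(u))\,e_t(v).$$

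Hence $|\hat A-A|\le Cr$ uniformly. Since $Q\ge e^{-\rho}$ and $A\le Q$, we have $|\hat\Psi-\Psi|\le e^\rho(|\hat A-A|+|\hat Q-Q|)$, which proves the first claim.

Given the data and $\hat u$, teachers are kept independently with probabilities $p_t(\hat u)$. By Hoeffding's inequality and the first claim, $|K|/k$ and $\frac1k\sum_{t\in K}e_t(y_0)$ are within $Cr$ of $Q(\hat u)$ and $A(\hat u,y_0)$. Taking their ratio proves the second claim. ■

**Lemma 9** *(i) For any pool of $n\ge m/2$ i.i.d. instances, with probability at least $1-\delta$, the vectors of Step 2 satisfy*

$$4D(u,v)^2\le\|\xi(u)-\xi(v)\|^2+Cr\qquad\text{for all }u,v\in\mathcal H.$$

*(ii) For the pool of Step 1 and any fixed classifier $u_0$ with $\mathbb E|u_0-y|\le\eta$, with probability at least $1-\delta/4$,*

$$\|\xi(u_0)-\hat\xi\|\le\eta+4\sqrt{\ell/g}.$$

**Proof:** (i) Let $\mathbf h(x)=(h_t(x))_{t\le k}$ and $\mu(u)=\mathbb E[u(x)\mathbf h(x)]$. Then $\|\mathbf h(x)\|_k\le1$ and $\|\mu(u)-\mu(v)\|_k=2D(u,v)$. The Poisson mean of $\hat\Gamma(u,v)$ is $\langle\mu(u),\mu(v)\rangle_k$. Halving $m$ changes $\rho$ and $r$ by constant factors, so Lemma 7, applied to the first half of $S$, gives

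$$\sup_{u,v\in\mathcal H}\big|\hat\Gamma(u,v)-\langle\mu(u),\mu(v)\rangle_k\big|\le Cr.\tag{7}$$

Next we show that some choice of vectors makes Eq. (4) small. Put $\tilde\mu(u)=\frac1n\sum_iu(x'_i)\mathbf h(x'_i)$. Then $\sup_u\|\tilde\mu(u)-\mu(u)\|_k$ is the supremum of the empirical process indexed by the functions $x\mapsto u(x)\langle a,\mathbf h(x)\rangle_k$, with $u\in\mathcal H$ and $\|a\|_k\le1$. Multiplication is $\sqrt2$-Lipschitz on $[-1,1]^2$. By symmetrization and Eq. (6), this supremum has mean at most

$$\frac4n\Big(\mathrm{Rad}(n)+\mathbb E\Big\|\sum_i\sigma_i\mathbf h(x'_i)\Big\|_k\Big)\le\frac4n\big(\mathrm{Rad}(n)+\sqrt n\big)\le Cr.$$

By McDiarmid's inequality, it is also at most $Cr$ with the required probability.

The $n$ vectors $\mathbf h(x'_i)$ can be mapped into the unit ball of $\mathbb R^n$ with all inner products preserved. By the last bound and Eq. (7), they give Eq. (4) a value of at most $Cr$. The minimizer does at least as well. Using Eq. (7) once more,

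$$\sup_{u,v\in\mathcal H}\big|\langle\xi(u),\xi(v)\rangle-\langle\mu(u),\mu(v)\rangle_k\big|\le Cr.$$

Expanding the squared distances proves (i).

(ii) All instances are i.i.d. Hence the pool is i.i.d., and the positions $I_j$ are independent of the pool and the first half of $S$. Condition on the latter two, which fixes the $\xi_i$. The vectors $Y_j\xi_{I_j}$ are then independent and have norm at most $1$. Each $I_j$ is uniform in its block, and the blocks have equal size, so $\hat\xi$ has conditional mean $\xi(y)$. Its expected distance from this mean is at most $1/\sqrt g$. By McDiarmid's inequality, except with probability $e^{-\ell}$,

$$\|\hat\xi-\xi(y)\|\le\big(1+\sqrt{2\ell}\big)/\sqrt g.$$

By Hoeffding's inequality, except with probability $e^{-\ell}$,

$$\|\xi(u_0)-\xi(y)\|\le\frac1n\sum_i|u_0(x'_i)-y(x'_i)|\le\eta+\sqrt{2\ell/n}.$$

Adding the two bounds and using $n\ge g$ and $\ell\ge1$ proves (ii). ■

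**Proof of Thm. 1:** By Lemma 8 and the choice of $\hat u$,

$$\Psi(\hat u,v)\le\Psi(u_0,v)+Cr.\tag{8}$$

The representation $\Psi(u,v)=\langle\omega(u),e(v)\rangle_k$ gives the identity

$$\Psi(\hat u,y_0)-\Psi(u_0,y_0)=\Psi(\hat u,v)-\Psi(u_0,v)+\big\langle\omega(\hat u)-\omega(u_0),\ e(y_0)-e(v)\big\rangle_k.$$

We have $D(\hat u,u_0)\le2\Delta$ and $D(y_0,v)\le\Delta$. By Eq. (2) and the Cauchy-Schwarz inequality, the inner product is at most $C\Delta^2$. Eq. (2) also gives $|Q(\hat u)-Q(u_0)|\le2\rho\Delta$. Both bounds now follow from the second claim of Lemma 8. ■

**Proof of Thm. 2:** By Lemma 9(ii), $u_0\in\mathcal V$. By Lemma 9(i), every $u\in\mathcal V$ then satisfies

$$D(u,u_0)^2\le\big(\eta+4\sqrt{\ell/g}\big)^2+Cr.$$

Since $D(u_0,y)\le\eta/2$, Thm. 1 applies with $y_0=y$ and $\Delta^2\le C\varepsilon$. Eq. (5) is the case $u_0=y$. ■

**Proof of Thm. 3:** In each part we draw the problem at random. A fixed hard problem then exists by averaging.

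Both constructions have error-rates $e_t(y)=(1-\theta s_t)/2$, for some $\theta\ge0$ and signs $s_t$ with average $\bar s$. Writing $\pi_\pm=\pi((1\mp\theta)/2)$, we have

$$\Psi(y,y)=\frac12-\frac\theta2\cdot\frac{(1+\bar s)\pi_+-(1-\bar s)\pi_-}{(1+\bar s)\pi_++(1-\bar s)\pi_-}.$$

By Eq. (1), the numerator is at least $\rho e^{-\rho}\theta-2|\bar s|$, and the denominator is at most $2$. Therefore

$$|\bar s|\le\rho e^{-\rho}\theta/4\quad\Longrightarrow\quad\Psi(y,y)\le\tfrac12-\rho e^{-\rho}\theta^2/8.\tag{9}$$

*Part (a).* Half of the teachers always answer $+1$ and half always answer $-1$. Let $\tau>0$ satisfy $\tau^2=\log(1/(8\delta))/(3g)$, so that $\tau^2\le1/6$. Draw a uniform sign $s$, and then draw the values $y(x)$ independently with mean $s\tau$. Let $\bar y$ be their average.

The sample is independent of $(s,y)$, so the procedure learns about $s$ only through at most $g$ i.i.d. signs. Each has Kullback-Leibler divergence $\tau\log\frac{1+\tau}{1-\tau}\le3\tau^2$ between the two cases. Let $\hat s$ be the majority answer among the teachers in $K$, with ties resolved as $+1$. The Bretagnolle-Huber inequality [Tsy09] says that a test between two equally likely hypotheses errs with probability at least $\frac14e^{-\mathrm{KL}}$. Hence

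$$\Pr(\hat s\ne s)\ge\tfrac14e^{-3g\tau^2}=2\delta.$$

By Hoeffding's inequality, $\Pr(s\bar y<\tau/2)\le e^{-d\tau^2/8}\le(8\delta)^2<\delta$. So with probability greater than $\delta$, both $\hat s\ne s$ and $s\bar y\ge\tau/2$. On this event $\bar e_K(y)\ge1/2$, while Eq. (9) with $\theta=|\bar y|$ and $\bar s=0$ gives $\Psi(y,y)\le1/2-c\tau^2$. Finally, $\tau^2\ge\log(1/\delta)/(6g)$.

*Part (b).* Let $\theta=(\alpha d/m)^{1/4}$, with $\alpha\le1/16$ to be chosen. Draw $y$ uniformly from $\mathcal H$ and independent uniform signs $s_t$, and set $h_t=\theta s_ty$. Call the instances, their assignment to teachers, and the procedure's random bits the *design*. The design is independent of $y$ and the $s_t$.

We first bound the mutual information $I$ between $y$ and everything the procedure sees. Given $y$ and the design, the labels of different teachers are independent. Relative to uniform labels, those of teacher $t$ have density

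$$\frac12\sum_{s=\pm1}\prod_j\big(1+\theta s\,z_{t,j}\,y(x_{t,j})\big).$$

Under uniform labels, the second moment of this density is

$$\tfrac12\big((1+\theta^2)^{N_t}+(1-\theta^2)^{N_t}\big)\le\cosh(N_t\theta^2)\le e^{N_t^2\theta^4/2}.$$

Its divergence from uniform is therefore at most $N_t^2\theta^4/2$. Each query adds at most $\log2$ to the information. Since $1\le g\le\alpha d$, we get

$$I+1\le Ck\theta^4+g+1\le C\alpha d.$$

Let $V_t=\sum_jz_{t,j}\,y(x_{t,j})$. Then $\sum_{t\in K}V_t=\sum_xa_xy(x)$, where $a_x$ is the sum of the labels that teachers in $K$ gave to the point $x$. The vector $a$ is determined by what the procedure sees. Also, $|a_x|$ is at most the number of occurrences of $x$ in $S$, so $\mathbb E\|a\|_2^2\le m+m^2/d\le2m^2/d$.

Put $\Lambda=10(I+1)$, and consider the event $\sum_xa_xy(x)>\|a\|_2\sqrt{2\Lambda}$. If $y$ were independent of $a$, this event would have probability at most $e^{-\Lambda}$. By the data processing inequality, its actual probability is at most $(I+\log2)/\Lambda\le0.1$. Together with Markov's inequality for $\|a\|_2^2$, this shows that with probability at least $0.8$,

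$$\sum_{t\in K}V_t\le C\sqrt\alpha\,k.$$

Now condition on $y$ and on everything the procedure sees. This fixes $K$, and the signs $s_t$ are independent with means $\tanh(\theta'V_t)$, where $\theta'=\operatorname{artanh}\theta\le2\theta$. Each such mean is at most $\theta'V_t+C\theta^3N_t^3$. By the inequalities of Markov and Chebyshev, each of the following events has unconditional probability at least $0.9$:

- $\sum_tN_t^3\le Ck$;
- $\sum_{t\in K}s_t$ exceeds its conditional mean by at most $\sqrt{10k}$;
- $|\bar s|\le\sqrt{10/k}$.

Moreover, $\theta^2\le\sqrt\alpha$ and $k\theta^2=\sqrt{\alpha dm}/\rho\ge1/(\rho\sqrt\alpha)$. Thus, with probability at least $1/2$,

$$\sum_{t\in K}s_t\le C\big(\theta\sqrt\alpha\,k+\theta^3k+\sqrt k\big)\le C\alpha^{1/4}\theta k\qquad\text{and}\qquad|\bar s|\le C\alpha^{1/4}\theta.$$

If $|K|\ge\beta k$, the first bound gives $\bar e_K(y)\ge\frac12-C\alpha^{1/4}\theta^2/\beta$. For small enough $\alpha$, the second bound lets us apply Eq. (9), and we obtain $\bar e_K(y)-\Psi(y,y)\ge\rho e^{-\rho}\theta^2/16\ge c'\sqrt{d/m}$. ■

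**Proof of Thm. 5:** Run Steps 1 and 2 with the class $\{f_w:\|w\|\le1/R\}$, which has $\kappa\le m^{-1/2}$. Eq. (4) is then the operator norm of a matrix that is affine in the Gram matrix of the $\xi_i$. Minimizing it over positive semidefinite matrices with diagonal at most $1$ is a semidefinite program. Extend $\xi$ and $D$ to bounded functions by the same formulas. By Lemma 9(i) and homogeneity, for all $\|w\|\le B$,

$$4D(f_w,f_{w_0})^2\le\|\xi(f_w)-\xi(f_{w_0})\|^2+C\tilde r.$$

Let $\mathcal W$ be the convex set of all $w$ such that $\|w\|\le B$, $|f_w|\le1$ on the instances of $S$, and $\|\xi(f_w)-\hat\xi\|\le\eta+4\sqrt{\ell/g}$. By Lemma 9(ii), it contains $w_0$. Let $u_w$ be $f_w$ clipped to $[-1,1]$. From now on, put $\mathcal H=\{u_w:\|w\|\le B\}$ and $\mathcal V=\{u_w:w\in\mathcal W\}$.

The function $|f_w-u_w|$ is bounded by $BR$ and is a $1$-Lipschitz function of $f_w$. For $w\in\mathcal W$, it vanishes on $S$. Symmetrization, Eq. (6) and McDiarmid's inequality therefore give $\mathbb E|f_w-u_w|\le CBR\sqrt{\ell/m}$ on $\mathcal W$. As in the proof of Thm. 2, it follows that $\Delta=\sup_{u\in\mathcal V}D(u,y)$ satisfies $\Delta^2\le C(\eta^2+\ell/g+\tilde r)$.

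Find any $v\in\mathcal V$, which is the first convex program. For a functional $F$, let $F'[u]$ be the derivative of $F(v+\tau(u-v))$ at $\tau=0$. In $A$ and $\hat A$, the second argument stays fixed at $v$. Define

$$J(u)=A'[u]-\Psi(v,v)\,Q'[u],\qquad\hat J(u)=\hat A'[u]-\hat\Psi(v,v)\,\hat Q'[u].$$

We prune with a minimizer $\hat u$ of $\hat J$ over $\mathcal V$. Since $\hat J(u_w)$ is affine in $w$ on $\mathcal W$, this is the second convex program. In all three programs, $w$ can be restricted to the span of the observed feature vectors.

The contribution of teacher $t$ to $k\hat A'$ or $k\hat Q'$ is bounded by $CN_t^2$, and it is $CN_t^2$-Lipschitz in each value of $u$ and $v$. Let $n_0=C\log(8m/\delta)$. With the required probability no list is longer than $n_0$, and discarding longer lists changes the Poisson means by at most $C/m$. After multiplication by $\mathbf 1(N_t\le n_0)/(Cn_0)$, the contributions satisfy the conditions of Lemma 7. Differentiating the means computed in Lemma 8 shows that the Poisson means of $\hat A'$ and $\hat Q'$ are $A'$ and $Q'$. Together with Lemma 8 and $|Q'[u]|\le\rho$, this gives $\sup_{\mathcal V}|\hat J-J|\le C\tilde r$.

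Finally, $Q(u)\big(\Psi(u,v)-\Psi(v,v)\big)=A(u,v)-\Psi(v,v)Q(u)$. By Taylor's theorem and Eq. (1), this is within $C\Delta^2$ of $J(u)$ for $u\in\mathcal V$. By Eq. (2), replacing the factor $Q(u)$ on the left by $Q(v)$ costs another $C\Delta^2$. Hence

$$\Psi(\hat u,v)\le\Psi(u_0,v)+C(\Delta^2+\tilde r).$$

The proof of Thm. 1 now applies with this inequality in place of Eq. (8). ■

**Proof of Thm. 6:** Run Step 2 with the instances of the second half of $S$ as the pool. Let $\mathcal N$ be a maximal subset of $\mathcal H$ whose embeddings $\xi(u)$ are pairwise more than $g^{-1/4}$ apart. Prune with each $u\in\mathcal N$ to obtain a set $K_u$. The candidates are the nonempty sets $K_u$ and the whole crowd. Output the candidate $K$ that minimizes

$$\frac k{g|K|}\cdot\#\{\text{audited examples with }t\in K\text{ and }z\ne Y\}.\tag{10}$$

We first bound the number of candidates. Let $G$ be a standard Gaussian vector. Sudakov's inequality [Ver18] says that the maximum of $\langle G,\cdot\rangle$ over $M$ points at pairwise distance at least $a$ has mean at least $ca\sqrt{\log M}$. On the other hand,

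$$\mathbb E_G\max_{u\in\mathcal N}\langle G,\xi(u)\rangle\le\frac1n\sum_i\mathbb E_G|\langle G,\xi_i\rangle|\le1.$$

Therefore $\log|\mathcal N|\le C\sqrt g$.

By maximality and Lemma 9(i), every member of $\mathcal H$ is within $D$-distance $C(g^{-1/4}+\sqrt r)$ of $\mathcal N$. Eq. (2) then gives

$$\min_{u\in\mathcal N}\Psi(u,y)\le\inf_{u\in\mathcal H}\Psi(u,y)+C\big(g^{-1/4}+\sqrt r\big).$$

Repeat the last paragraph of the proof of Lemma 8 with a union bound over $\mathcal N$. Since $g\le m$, the Hoeffding term is $C\sqrt{(\sqrt g+\ell)/k}\le C\sqrt r$. So every $u\in\mathcal N$ satisfies $|K_u|\ge ck$ and $|\bar e_{K_u}(y)-\Psi(u,y)|\le C\sqrt r$.

The audit set is independent of the candidates, and Eq. (10) is an unbiased estimate of $\bar e_K(y)$. By Hoeffding's inequality and another union bound, all of these estimates are accurate within $C\sqrt{(\sqrt g+\ell)/g}\le C(g^{-1/4}+\sqrt{\ell/g})$. The output is within twice this amount of the best candidate, which proves the theorem. ■

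## 5 Conclusions and Future Research

Grading a crowd is easier than learning the concept that it labels. With a constant number of labels per teacher and a gold set whose size does not depend on the dimension, an arbitrary crowd can be pruned nearly as well as with the answer key. This turns the proxy bound of [DS09] into a bound on the true error, with a minimax optimal remainder.

Our results are purely theoretical, and they leave several questions open. Our constants grow exponentially with the load $m/k$, and we have not determined the right dependence. The fraction of teachers kept matches the benchmark only up to the square root of the remainder. We have not shown that the rate in Thm. 6 is optimal. Finally, our convex version covers bounded kernel predictors, and it would be useful to know which other classes admit an efficient procedure.
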